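# Proper Learning of Intersections of Halfspaces under Gaussian Marginals without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The known proper learners for intersections of $K$ halfspaces from Gaussian examples end with an exhaustive search that is exponential in $K^2$, even when the labels are noiseless. Improper learning takes only quasi-polynomial time. We ask whether properness can be obtained instead by post-processing an improper hypothesis.

We show that it can. Suppose we have black-box access to any classifier within Gaussian distance $\eta$ of an intersection of $K$ halfspaces. Our algorithm runs in time $\mathrm{poly}(d,K,1/\eta)$ and returns an intersection of at most $K$ halfspaces within distance $\eta\cdot\mathrm{polylog}(K/\eta)$. This gives a proper learner from random examples with error $\mathrm{polylog}(K/\varepsilon)\cdot\mathrm{OPT}+\varepsilon$ and run-time $d^{\mathrm{polylog}(K/\varepsilon)/\varepsilon^2}$. With membership queries, the same error is reached in polynomial time.

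The main geometric ingredient is a form of Nazarov's anti-concentration inequality that holds relative to the measure of a polyhedron, however small or thin the polyhedron is.

## 1 Introduction

Let $\mathcal C_K^\cap$ be the class of intersections of at most $K$ halfspaces in $\mathbb R^d$, including the two constant classifiers. We study how quickly a member of this class can be fitted to Gaussian data.

**Definition 1.1 (Approximate proper agnostic learning).** Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with $x$-marginal $\mathcal N(0,I_d)$. Put $\mathrm{err}_D(h)=\Pr_D[h(x)\ne y]$ and $\mathrm{OPT}=\inf_{f\in\mathcal C_K^\cap}\mathrm{err}_D(f)$. A proper learner with factor $\Lambda$ outputs, with probability at least $1-\delta$, a hypothesis $h\in\mathcal C_K^\cap$ such that
$$\mathrm{err}_D(h)\le\Lambda\cdot\mathrm{OPT}+\varepsilon .$$
A learner with *query access* may choose $x$ and receive a label drawn from $D(\cdot\mid x)$.

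Tikhonov and Vasilyan [TV26] gave a proper learner with $\Lambda=1$. It fits a polynomial, extracts a subspace from it, and searches a cover of all intersections in that subspace. The fit takes time $d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}$, while the search takes time $2^{\widetilde O(K^2/\varepsilon^{2.5})}$. When $K$ is polynomial in $d$, learning the labels therefore takes quasi-polynomial time, but writing the answer as $K$ halfspaces takes exponential time. A better subspace cannot close this gap, since a $K$-facet target may depend on $K$ directions. This suggests the following question.

> *Given an arbitrary classifier that is close to an intersection of $K$ halfspaces, can $K$ halfspaces be extracted from it in polynomial time, with essentially the same error?*

We answer yes, at the cost of a polylogarithmic factor in the error. Table 1 lists the consequences.

| Setting | This work | Prior proper learner [TV26] |
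|---|---|---|
| Random examples, $\mathrm{OPT}=0$ | $d^{\mathrm{polylog}(K/\varepsilon)/\varepsilon^2}$ | $d^{O(\log K\log(1/\varepsilon)/\varepsilon^2)}+2^{\widetilde O(K^2/\varepsilon^{2.5})}$ |
| Random examples, arbitrary labels | same time, $\Lambda=\mathrm{polylog}(K/\varepsilon)$ | same time, $\Lambda=1$ |
| Queries, arbitrary labels | $\mathrm{poly}(d,K,1/\varepsilon)$, $\Lambda=\mathrm{polylog}(K/\varepsilon)$ | same time, $\Lambda=1$ |

*Table 1: Run-times for learning $\mathcal C_K^\cap$ with at most $K$ output halfspaces.*

**Comparison with improper learning algorithms.** Polynomial regression reaches error $\mathrm{OPT}+\varepsilon$ in time $d^{\widetilde O(\log K/\varepsilon^2)}$ [KKMS08, KOS08, PSW26]. Our exponent matches this up to polylogarithmic factors. With queries, [DKKTZ24] reach the same error improperly in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log K/\varepsilon)}$. Our conversion only evaluates the hypothesis, so it applies to any faster improper learner as well.

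**Comparison to computational hardness results.** Some loss in accuracy is expected in polynomial time. Even for one halfspace, a $\mathrm{poly}(d/\varepsilon)$-time proper query learner with $\Lambda=1$ would refute the small-set expansion hypothesis [DKKTZ24]. We do not know whether a constant $\Lambda$ is achievable. Our guarantee is informative only when $\mathrm{OPT}\le1/\mathrm{polylog}(K/\varepsilon)$, so it does not replace [TV26] at higher noise rates.

### 1.1 Our Contributions

Our main theorem is stated for query access. To convert a classifier $f$, apply it to the distribution of $(x,f(x))$.

**Theorem 1.2 (Making a hypothesis proper).** *There are an absolute constant $C$ and an algorithm with the following guarantee. Given $K\ge2$, $\varepsilon,\delta\in(0,1/2)$ and query access to $D$, it runs in time $\mathrm{poly}(d,K,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$ it returns $h\in\mathcal C_K^\cap$ with*
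$$\mathrm{err}_D(h)\le C\log^C(K/\varepsilon)\cdot\mathrm{OPT}+\varepsilon .$$

**Theorem 1.3 (Proper learning from random examples).** *For $d\ge2$, a guarantee of the same form can be obtained from random examples alone, in time $d^{\log^{O(1)}(K/\varepsilon)/\varepsilon^2}\,\mathrm{poly}(\log(1/\delta))$.*

To our knowledge, no proper learner from random examples with run-time subexponential in $K$ was known, even for $\mathrm{OPT}=0$ and constant $\varepsilon$. Our exponents are large, and we have not optimized them.

Both stages of the algorithm rest on one inequality. Let $\gamma=\mathcal N(0,I_d)$. For a convex set $R$ whose centroid under $\gamma$ is $c$, define its *$t$-core* to be $R[t]=tc+(1-t)R$.

**Theorem 1.4 (Cores of Gaussian polyhedra).** *Let $L$ exceed a sufficiently large absolute constant. If $R$ is an intersection of at most $e^L$ halfspaces and $\gamma(R)\ge e^{-L}$, then for all $t\in[0,1]$,*
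$$\gamma(R[t])\ge(1-L^{13}t)\,\gamma(R).$$

Nazarov's surface area bound (see [Naz03, KOS08]) and the convex influence bound of [DNS24] are additive. Dividing such a bound by $\gamma(R)$ loses a factor $1/\gamma(R)$. Theorem 1.4 loses only a power of $\log(1/\gamma(R))$. This matters because we apply it to cells of measure as small as $\eta/K$.

### 1.2 Algorithm overview

The first stage maintains a polyhedron $Q$ that nearly contains the target $P$, and repeatedly cuts a small cap off $Q$.

To find a cut, we write $\gamma$ as a mixture of narrower Gaussians whose shapes follow the nearby facets of $Q$. On a noticeable fraction of the components that see both labels, $P$ looks like one halfspace, and a first moment estimates its normal. On $Q$, the estimation error is dominated by a known nonnegative combination of the slacks of $Q$. Subtracting that combination gives a valid cut. The components become thinner as $Q$ approaches $P$, which is why the final error is nearly linear in the noise rate.

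Only an inverse-polylogarithmic fraction of the proposed cuts is guaranteed to be valid. A marking scheme charges the damage from the others to mislabeled examples.

### 1.3 Returning to $K$ halfspaces

The first stage produces polynomially many facets. Greedy covering would leave a logarithmic factor too many, so the second stage runs a random walk on subsets of the facets.

When the error is large, the walk adds the facet that is active at a badly fitted point. When the error is small but there are too many facets, it either deletes the whole surplus safely or deletes one cheap facet at random. A matching between the chosen facets and those of $P$ shows that the walk ends quickly.

### 1.4 Related Work

**Proper learning.** Subspace recovery for Gaussian intersections appears in [Vem10, DKS18, TV26]. Searching the recovered subspace for $K$ halfspaces costs $2^{\Omega(K^2)}$. Kwek and Pitt [KP98] learn intersections with membership queries in polynomial time, but they need exact answers, which an approximate hypothesis cannot supply. Patel and Vempala [PV26] build an intersection by successive cuts under a margin condition, with no bound of $K$ on its size. The learner of [DIKM26] has factor $1+c$ and dimension dependence $d^{\mathrm{poly}(K/c)}$, and is improper.

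**Localization.** Our mixture is a discrete stochastic localization [Eld13], in the noisy-observation form of [EM22]. Its components resemble Dikin ellipsoids [KN12]. Localization for one halfspace appears in [ABL17, DKS18], and [MN18] relate Gaussian restrictions of noise-stable sets to halfspaces. The outer prisms in Appendix B are Nazarov's device.

**Clustering.** Lemma 3.5 adapts the variational proof for power diagrams in [AHA98]. The marking scheme is a local-ratio argument [BE85]. The insertion step of the walk follows adaptive sampling for $k$-means [AV07, ADK09], and its final deletion resembles the rounding in [CGTS02].

## 2 Notation

We identify a classifier with its positive set and ignore null sets. The *facets* of a polyhedron are its listed inequalities. We write $\gamma_R$ and $\mathbb E_R$ for $\gamma$ conditioned on $R$, and integrals are against $\gamma$. For a Gaussian $\nu=\mathcal N(\bar x,H^{-1})$, let $\|w\|_\nu^2=w^\top H^{-1}w$. For an affine function $a$, let $\|a\|_\nu=\|\nabla a\|_\nu$, its standard deviation under $\nu$. Run-times count real arithmetic operations and Gaussian draws.

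In Sections 3 and 4 we are given $\eta\in(0,1/2)$, and we fix $P=\bigcap_kP_k$ with $\mathrm{err}_D(P)\le\eta$. Here $P_k=\{\ell_k\le0\}$, and the $\ell_k$ are at most $K$ nonconstant affine functions with distinct zero sets. With $\phi(x)=\Pr[y=1\mid x]$, the assumption reads $\int|\phi-\mathbf 1_P|\le\eta$. Set
$$\zeta=(\eta/K)^{10},\qquad L=\lceil C_0\ln(K/\eta)\rceil,$$
$$\beta=L^{-14},\quad\sigma=\tfrac12L^{-16},\quad\tau=L^{-18},\quad\omega=L^{-19},\quad\alpha=L^{-39},$$
where $C_0$ is a large absolute constant.

We write $a\lesssim b$ for $a\le L^{O(1)}b$. Our goal is error $\lesssim\eta$. We may therefore assume that every fixed power of $L$ appearing below is at most $1/\eta$, since otherwise any output meets the goal. A *negligible* quantity, written $\mathrm{negl}$, is one bounded by $\zeta^{-O(1)}e^{-\Omega(L)}$. We choose $C_0$ so that each one is below $\zeta^3$. A polyhedron is *admissible* if it satisfies the hypotheses of Theorem 1.4.

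If $R=\{s_j\ge0\ \forall j\}$, then $R[t]=\{s_j\ge t\,\mathbb E_Rs_j\ \forall j\}$ for $t<1$. Moreover,
$$a\ge t\,\mathbb E_Ra\ \text{ on }R[t],\quad\text{for every affine }a\text{ that is nonnegative on }R.\tag{2.1}$$

## 3 Learning a Polyhedron with Many Facets

We use three standard facts.

**Fact 3.1 (Log-concave variables; [LV07, Section 5], [KPB61]).** Let $X$ be log-concave with mean $\mu$ and standard deviation $s>0$.

1. Its density is at most $1/s$. Also $\Pr[X\ge\mu]\ge1/e$ and $\Pr[|X-\mu|>ts]\le e^{1-t}$.
2. If $X\ge0$, then $s\le\mu$, and hence $\Pr[X>t\mu]\le e^{2-t}$.
3. If $\Pr[|X|\le u]\ge1/3$, then $s,|\mu|=O(u)$, by item 1. In particular $(\mathbb EX^2)^{1/2}=O(\mathbb E|X|)$.

**Fact 3.2 (Gaussians on convex sets; [Pré73, BL76]).** Let $R$ be convex, and let $\gamma_R$ have mean $c$ and covariance $\Sigma$. Affine images of $\gamma_R$ are log-concave. For affine $a_j$, the function $t\mapsto\gamma(R\cap\{a_j\le t_j\ \forall j\})$ is log-concave. Moreover $\Sigma\preceq I$, and
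$$|c|^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\le2\ln(1/\gamma(R)).\tag{3.1}$$

Inequality (3.1) holds because $\mathcal N(c,\Sigma)$ has the least relative entropy to $\gamma$ among laws with these two moments.

**Fact 3.3 (Short translations).** If $\nu=\mathcal N(\bar x,H^{-1})$ and $v^\top Hv\le L^{-2}$, then $\nu(Y+v)\ge(\nu(Y)-e^{-L^2/2})/5$ for every measurable $Y$.

Indeed, the density ratio is at least $e^{-3/2}$ outside a halfspace of measure at most $e^{-L^2/2}$.

A *random $\kappa$-zoom* of $\nu$ is the Gaussian $\nu'=\mathcal N(\bar x+\sqrt{1-\kappa^2}H^{-1/2}u,\ \kappa^2H^{-1})$ with $u\sim\gamma$. Its average over $u$ is $\nu$. Throughout this section $Q=\{s_j\ge0\ \forall j\}$ has at most $1/\zeta$ facets.

**Algorithm 1: Find-Direction$(Q)$.** Repeat the following trial until one does not fail.

1. Draw $x\sim\gamma$ and reveal $x+\mathcal N(0,\frac{\sigma^2}{1-\sigma^2}I)$. At all times, let $\nu=\mathcal N(\bar x,H^{-1})$ be the law of $x$ given what has been revealed. Initially $H=\sigma^{-2}I$.
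2. For $t=1,2,\dots$, as long as some facet has $s_j(\bar x)<2L\|s_j\|_\nu$, set $q_t=s_j/\|s_j\|_\nu$ and reveal $q_t(x)+\mathcal N(0,1)$. This adds $\nabla q_t\nabla q_t^\top$ to $H$. Fail after $5L$ such steps.
3. Pick $\kappa$ uniformly from $\{2^{-1},\dots,2^{-3L}\}$. Take a random $\kappa$-zoom $\nu'$ of $\nu$, with mean $\bar x'$.
4. Estimate $\mathbb E_{\nu'}\phi$ within $0.01$ using queries. Fail unless the estimate lies in $[0.1,0.9]$.
5. Estimate $\mathbb E_{z\sim\gamma}[\phi(\bar x'+\kappa H^{-1/2}z)\,z]$ within $\alpha^2$ by a vector $\hat u$. Set $\hat w=-H^{1/2}\hat u/|\hat u|$ and return $g=\hat w-\alpha\sum_t\nabla q_t$.

Polynomially many queries make the failure probability of each estimate negligible. From now on $\nu$ is the Gaussian at the end of Step 2, together with its list $(q_t)$. Since it is a conditional law, $\mathbb E\nu=\gamma$. Call $\nu$ *interior* if Step 2 did not fail. In that case $\nu(Q^c)$ is negligible.

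### 3.1 Localizing inside the Current Polyhedron

We say that $\nu$ *fits* a polyhedron $R\subseteq Q$ if it is interior and
$$\mathbb E_Rq_t\le L^{16}\ \text{ for all }t,\qquad\|s_j\|_\nu\le\mathbb E_Rs_j\ \text{ for all }j.$$
The next lemma says that $\nu$ fits any fixed cell whose core contains $x$, although the algorithm does not know the cell.

**Lemma 3.4 (Fitting a hidden cell).** *If $R\subseteq Q$ is admissible, then the probability that $x\in R[\beta]$ and $\nu$ does not fit $R$ is negligible.*

*Proof.* Outside an event of negligible probability, $|s_j(x)-s_j(\bar x)|\le L\|s_j\|_\nu$ for every $j$ at every stage of Step 2. By Fact 3.1(2), we may also assume that $s_j(x)\le L\,\mathbb E_Rs_j$ for all $j$ whenever $x\in R$.

Suppose $x\in R[\beta]$. The rule in Step 2 gives $q_t(x)\le3L$, so (2.1) gives $\mathbb E_Rq_t\le L^{16}$. Hence $\mathrm{Var}_R(q_t)\le L^{32}$.

Let $\Sigma$ be the covariance of $\gamma_R$, and let $M=\sum_{t\le T}\nabla q_t\nabla q_t^\top$ after $T$ steps. Each step doubles $\det H$. Using $\ln\det X\le\operatorname{tr}(X-I)$ and (3.1),
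$$T\ln2=\ln\det\big(\Sigma+\sigma^2\Sigma^{1/2}M\Sigma^{1/2}\big)-\ln\det\Sigma\le2L+\sigma^2TL^{32}=2L+T/4 .$$
So $T<5L$, and $\nu$ is interior. At termination, $L\|s_j\|_\nu\le s_j(x)\le L\,\mathbb E_Rs_j$. ∎

We apply this to cells in which $P$ is a single halfspace. Put
$$\Delta=\min\{\gamma(Q\cap P),\gamma(Q\setminus P)\},\qquad\Delta_\nu=\min\{\nu(P),1-\nu(P)\}.$$

**Lemma 3.5 (Balanced cells).** *If $\Delta>0$, there are disjoint polyhedra $R_i\subseteq Q$, indexed by facets of $P$, of total measure $2\Delta$. Each is obtained by adding at most $K$ facets to $Q$. Moreover $R_i\cap P=R_i\cap P_i$, and this set has half the measure of $R_i$.*

*Proof.* Discard the indices with $\gamma(Q\setminus P_i)=0$, and consider
$$\Phi(t)=\mathbb E_{Q\setminus P}\max_{i:\ell_i>0}(t_i+\ln\ell_i)+\mathbb E_{Q\cap P}\max_i(-t_i-\ln|\ell_i|).$$
This function is finite and convex, and is unchanged when a constant is added to all $t_i$. If $\min_it_i=0$, the second term is bounded below and the first tends to infinity with $\max_it_i$. So $\Phi$ has a minimizer $t$.

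Let $W_i$ be the part of $Q$ on which $e^{t_i}\ell_i=\max_ke^{t_k}\ell_k$. Then $W_i\cap P=W_i\cap P_i$. Ties have measure zero, so
$$0=\partial_i\Phi(t)=\gamma_{Q\setminus P}(W_i)-\gamma_{Q\cap P}(W_i).$$
Call the common value $\pi_i$, so that $\sum_i\pi_i=1$. The lighter side of $\{\ell_i=0\}$ in $W_i$ has measure $\pi_i\Delta$. Trim the heavier side to the same measure with a parallel hyperplane. ∎

### 3.2 Finding a Valid Cut

Let $b=L/\sigma+\sum_tq_t$, an affine function that is positive on $Q$. Call an index $k$ *useful for $\nu$* if
$$\gamma\{x\in Q:\ell_k(x)\ge2\alpha\|\ell_k\|_\nu\,b(x)\}\ge5\zeta .$$
For a set $J$ of indices, say that $\nu$ *exposes* $J$ if $\Delta_\nu\ge e^{-L}$ and some measurable set $X$ satisfies
$$\ell_k\le-\omega\|\ell_k\|_\nu\ \text{ on }X\text{ for all }k\notin J,\qquad\min\{\nu(X\cap P),\nu(X\setminus P)\}\ge\omega\Delta_\nu .$$

**Lemma 3.6 (Useful facets are exposed).** *Suppose $\Delta\ge\eta$. Let $\mathcal E$ be the event that $\nu$ is interior and exposes its set of useful indices. Then $\mathbb E[\Delta_\nu\mathbf 1_{\mathcal E}]\gtrsim\Delta$.*

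*Proof.* Keep the cells of Lemma 3.5 that have measure at least $\Delta/K$. They are admissible, and their total measure is at least $\Delta$. For each kept $i$ and each $k$, let $Y_{ik}$ be the subset of $R_i[\beta/2]$ of measure $30\zeta$ on which $\ell_k$ is largest. Put
$$X_i=R_i[\beta/2]\setminus\bigcup_kY_{ik},\qquad X_\nu=\bigcup_{i:\ \nu\text{ fits }R_i}X_i .$$

*Facets that come close to $X_\nu$ are useful.* Suppose $\nu$ fits $R_i$, and normalize $\|\ell_k\|_\nu=1$. If $\ell_k>-\omega$ somewhere on $X_i$, then $\ell_k>-\omega$ throughout $Y_{ik}$. On $Y_{ik}$ we have $s_j\ge\frac\beta2\|s_j\|_\nu$ by (2.1). After removing a negligible subset, we also have $q_t\le L^{17}$ for all $t$.

Translate this set by $v=2\omega H^{-1}\nabla\ell_k$. This raises $\ell_k$ by $2\omega$ and changes any affine $a$ by at most $2\omega\|a\|_\nu$. Since $\|q_t\|_\nu\le1$, the translate lies in $Q$ and satisfies $b\le L^{19}$ and $\ell_k\ge\omega\ge2\alpha b$. As $|v|\le2\omega\sigma$, Fact 3.3 shows that its $\gamma$-measure is at least $5\zeta$. So $k$ is useful.

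*The set $X_\nu$ has mass on both sides of $P$.* Normalize $\ell_i$ to have variance $1$ under $\gamma_{R_i}$, and let $N_i=R_i[\beta]\cap\{|\ell_i|\le\tau\}$. The median of $\ell_i$ is $0$, so $\mathbb E_{R_i}\ell_i^2\le2$. By Theorem 1.4, the core $R_i[\beta]$ has relative measure at least $0.9$. It therefore puts relative mass at least $0.3$ on each of the events $\ell_i\in[-5,0]$ and $\ell_i\in[0,5]$. The density of $\ell_i$ on the core is log-concave, so it increases toward $0$ on one of these intervals. Hence $\gamma(N_i)\ge0.06\,\tau\gamma(R_i)$.

Let $\Sigma_i$ be the covariance of $\gamma_{R_i}$, and put $v=2\tau\Sigma_i\nabla\ell_i$. Translation by $\pm v$ changes $\ell_i$ by $\pm2\tau$. By Fact 3.1(2), it changes any affine $a$ that is nonnegative on $R_i$ by at most $2\tau\,\mathbb E_{R_i}a$. Therefore
$$N_i-v\subseteq R_i[\beta/2]\cap P,\qquad N_i+v\subseteq R_i[\beta/2]\setminus P .$$
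If $\nu$ fits $R_i$, then $v^\top Hv\le4\tau^2(\sigma^{-2}+5L^{33})\le L^{-2}$. Writing $m_\nu=\min\{\nu(X_\nu\cap P),\nu(X_\nu\setminus P)\}$, Fact 3.3 gives
$$m_\nu\ge\frac15\sum_{i:\ \nu\text{ fits }R_i}\nu(N_i)-\sum_{i,k}\nu(Y_{ik})-\mathrm{negl}.$$
Take expectations. By Lemma 3.4, $\mathbb Em_\nu\ge0.012\,\tau\Delta-30K^2\zeta-\mathrm{negl}\ge0.01\,\tau\Delta$.

Finally, $m_\nu\le\Delta_\nu$, and $m_\nu=0$ unless $\nu$ is interior. Also $\mathbb E[\Delta_\nu\mathbf 1_{\text{interior}}]\le\Delta+\mathrm{negl}$. So the outcomes with $m_\nu<\omega\Delta_\nu$ or $\Delta_\nu<e^{-L}$ contribute at most $2\omega\Delta$ to $\mathbb Em_\nu$. Every other outcome lies in $\mathcal E$. ∎

**Lemma 3.7 (Local flatness).** *Suppose a Gaussian $\nu$ exposes $J$. Then for some $\kappa\in\{2^{-1},\dots,2^{-3L}\}$, a random $\kappa$-zoom $\nu'$ has the following property with probability $\gtrsim\Delta_\nu$: there is $k\in J$ with*
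$$|\mathbb E_{\nu'}\ell_k|\le\|\ell_k\|_{\nu'}\qquad\text{and}\qquad\nu'(P_k\setminus P)\le\alpha^3 .$$

We prove this in Appendix B. Call a direction $g$ *valid* if some cap $Q\cap\{g\cdot x>\theta\}$ has measure at least $4\zeta$ and meets $P$ in measure at most $\zeta^2$.

**Proposition 3.8 (Valid directions).** *There are absolute constants $C_1,C_2$ such that, if $\Delta\ge L^{C_1}\eta$, then Algorithm 1 runs in expected polynomial time and returns a valid direction with probability at least $L^{-C_2}$.*

*Proof.* A trial that does not fail has $\nu$ interior and $\mathbb E_{\nu'}\phi\in[0.09,0.91]$. By Markov's inequality, this has probability
$$O\Big(\min\Big\{\int_Q\phi,\int_Q(1-\phi)\Big\}\Big)+\mathrm{negl}=O(\Delta).$$
By Lemmas 3.6 and 3.7, with probability $\gtrsim\Delta$ the Gaussian $\nu$ is interior and the conclusion of Lemma 3.7 holds for a useful $k$. The event $\mathbb E_{\nu'}|\phi-\mathbf 1_P|>\alpha^3$ has probability at most $\eta/\alpha^3$. For large $C_1$, we may exclude it and keep probability $\gtrsim\Delta$. It remains to show that such a trial returns a valid direction.

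In such a trial, $\mathbb E_{\nu'}|\phi-\mathbf 1_{P_k}|\le2\alpha^3$ and $\nu'(P_k)\in[0.15,0.85]$, so Step 4 passes. Normalize $\|\ell_k\|_\nu=1$. With $\mathbf 1_{P_k}$ in place of $\phi$, the moment in Step 5 equals $-\lambda H^{-1/2}\nabla\ell_k$ for some $\lambda\ge0.24$. By Cauchy–Schwarz, the true moment is within $\sqrt{2\alpha^3}$ of this. Hence $e=\hat w-\nabla\ell_k$ satisfies $\|e\|_\nu\le\alpha$.

Put $e_0=\sigma^{-2}H^{-1}e$ and $\xi_t=\nabla q_t\cdot H^{-1}e$. Since $H=\sigma^{-2}I+\sum_t\nabla q_t\nabla q_t^\top$,
$$e=e_0+\sum_t\xi_t\nabla q_t,\qquad\sigma^2|e_0|^2+\sum_t\xi_t^2=\|e\|_\nu^2\le\alpha^2 .$$
The affine function $\ell^*(x)=\ell_k(x)+e_0\cdot x+\sum_t\xi_tq_t(x)-\alpha b(x)$ has gradient $g$. Each $q_t$ is nonnegative on $Q$, and $|e_0\cdot x|\le\alpha L/\sigma$ outside a set of negligible $\gamma$-measure. On the rest of $Q$,
$$\ell_k-2\alpha b\le\ell^*\le\ell_k .$$
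The upper bound shows that $\{\ell^*\ge0\}$ meets $Q\cap P$ in negligible measure. The lower bound and the usefulness of $k$ show that it meets $Q$ in measure at least $4\zeta$. In particular $g\ne0$, and $g$ is valid. ∎

### 3.3 Filtering the Cuts

**Algorithm 2: Cutting planes.** Draw $N=\mathrm{poly}(d/\zeta)$ labeled examples, all unmarked. Set $Q=\mathbb R^d$ and $n=\lceil L^{C_2+1}\rceil$. While $Q$ contains more than $2L^{C_1}\eta N$ negative examples:

1. Run Algorithm 1 independently $n$ times. For each nonzero output $g$, form a cap $Q\cap\{g\cdot x>\theta\}$ containing between $\zeta N$ and $2\zeta N$ examples.
2. Let $t$ be the least number of unmarked positive examples in any of these caps. In *every* cap, mark $t$ positive examples that were unmarked when the round began.
3. Remove from $Q$ one cap that attained the minimum.

**Proposition 3.9 (First stage).** *There is an absolute constant $C_3$ such that, if $\gamma(P)\ge L^{C_3}\eta$, then with probability at least $0.9$ Algorithm 2 returns in polynomial time a polyhedron $Q$ with at most $1/\zeta$ facets and $\gamma(P\triangle Q)\lesssim\eta$.*

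*Proof.* The examples are in general position, so the caps in Step 1 exist. Each round removes at least $\zeta N$ examples, so there are at most $1/\zeta$ rounds. By the VC inequality, two things hold with probability $0.99$. First, at most $2\eta N$ examples are mislabeled by $P$. Second, the empirical and Gaussian measures agree within $\zeta^2$ on all polyhedra with at most $3/\zeta$ facets.

Suppose every round so far produced a valid direction. The cap formed from such a direction lies inside the cap that witnesses its validity, because the latter contains more than $2\zeta N$ examples. It therefore contains at most $2\zeta^2N$ examples from $P$, and so at least $t-2\zeta^2N$ of its newly marked examples are mislabeled. Summing over rounds gives $\sum t\le3\eta N$. Thus at most $3n\eta N$ examples are marked.

Every positive example outside $Q$ is marked, so $\gamma(P\setminus Q)\le(3n+3)\eta$. For large $C_3$, this bound and the loop condition give $\Delta\ge L^{C_1}\eta$. By Proposition 3.8, the next round produces a valid direction except with probability $e^{-L}$, which continues the induction. At termination, $\gamma(Q\setminus P)\le(2L^{C_1}+3)\eta$. ∎

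## 4 Reducing the Number of Facets

For a set $S$ of facets of $Q$, let $Q_S\supseteq Q$ be the polyhedron they define.

**Proposition 4.1 (Second stage).** *There is an absolute constant $C_4$ with the following property. Let $\eta_1\ge\eta$, and let $Q$ have $m\le1/\zeta$ facets, with $\gamma(P\triangle Q)\le\eta_1$ and $\gamma(Q)\ge L^{C_4}\eta_1$. Given $Q$, $K$ and $\eta_1$, in polynomial time and with probability at least $0.9$ one can find $S$ with $|S|\le K$ and $\gamma(Q_S\setminus Q)\lesssim\eta_1$.*

### 4.1 Reducing to a Regression Problem

Let $c$ be the average of $10^4d$ samples from $\gamma_Q$, obtained by rejection. With probability $0.99$, every affine $a$ satisfies
$$|a(c)-\mathbb E_Qa|\le0.1\sqrt{\mathrm{Var}_Q\,a},$$
and we assume this. Then $|c|\le L$ by (3.1). By Fact 3.1(1), every halfspace containing $c$ has $\gamma_Q$-measure above $1/4$. So $c$ lies in the interiors of both $Q$ and $P$.

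Write $Q=\{a_j\le0\ \forall j\}$ with distinct $a_j$, and normalize $a_j(c)=\ell_i(c)=-1$. Fact 3.1(2) gives $\mathbb E_Q|a_j|\le10/9$. For a set $E$, let $E^t=c+(1+t)(E-c)$. Then $Q^t=\{a_j\le t\ \forall j\}$, and likewise for $P$.

**Lemma 4.2 (Dilations).** *If $E$ is a difference of two polyhedra with $O(1/\zeta)$ facets and $0\le t\le\beta$, then $\gamma(E)/6-\mathrm{negl}\le\gamma(E^t)\le6\gamma(E)+\mathrm{negl}$.*

*Proof.* Let $R$ be admissible and $|t|\le\beta$. By Theorem 1.4, the dilate of $R$ by $1+t$ about its own centroid has measure at least $0.9\gamma(R)$. The set $R^t$ is a translate of this dilate by a vector of length at most $2L\beta$. Fact 3.3 gives $\gamma(R^t)\ge\gamma(R)/6-e^{-L}$. This inequality is trivial when $\gamma(R)<e^{-L}$.

Now split $E$ into $O(1/\zeta)$ disjoint polyhedra, according to the first violated facet. Apply the inequality to the dilation and to its inverse. ∎

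Define
$$F_S=\max\{0,\max_{j\in S}a_j\},\qquad F=F_{[m]},\qquad\Omega=Q^\beta,\qquad\mathrm{cost}(S)=\int_\Omega(F-F_S).$$

**Lemma 4.3 (Cost controls error).** *If $\mathrm{cost}(S)\le L^{105}\eta_1$, then $\gamma(Q_S\setminus Q)\lesssim\eta_1$.*

*Proof.* Let $E=(Q_S\cap Q^{\beta/3})\setminus Q$. For $0\le t\le\beta/3$, the set $E^t$ lies in $\Omega\cap\{F_S\le t<F\}$. Integrating over $t$ and applying Lemma 4.2 gives $\gamma(E)\lesssim\eta_1$.

The function $\psi(t)=\gamma(Q_S\cap Q^t)$ is log-concave, and $\psi(\beta/3)=\psi(0)+\gamma(E)$. Hence
$$\psi(L^2)\le\psi(0)\exp\!\big(3L^2\gamma(E)/(\beta\psi(0))\big).$$
For large $C_4$, it follows that $\psi(L^2)-\psi(0)\lesssim\eta_1$ and $\psi(L^2)\le1.5\,\psi(0)$.

Consider any $t\ge L^2$ with $\psi(t)\le2\psi(0)$. Under $\gamma$ conditioned on $Q_S\cap Q^t$, each $a_j$ satisfies $\Pr[|a_j|\le5]\ge1/3$. Fact 3.1 gives $\Pr[a_j>L^2]\le e^{-\Omega(L^2)}$. So $\psi(t)\le\psi(L^2)+\mathrm{negl}<2\psi(0)$. By continuity this holds for all $t\ge L^2$, and we let $t\to\infty$. ∎

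Next we partition $\Omega$, for the analysis only. Let $F_P=\max\{0,\max_i\ell_i\}$ and $R_i=\{x\in\Omega:F_P=\ell_i\le\beta\}$. Call $R_i$ a *cell* if its measure is at least $2e^{-L}$, and let $R_0$ be the part of $\Omega$ outside the cells. Put $u_i=\int_{R_i}|F-\ell_i|$ for each cell, and $u_0=\int_{R_0}F$.

By Lemma 4.2,
$$\int_\Omega|F-\min(F_P,\beta)|\le\int_0^\beta\gamma(P^t\triangle Q^t)\,dt\le7\beta\eta_1,\qquad\gamma(\Omega\setminus P^\beta)\le7\eta_1 .$$
Since $F\le\beta$ on $\Omega$, we obtain
$$u_0+\sum_{\text{cells}}u_i\le\eta_1.\tag{4.1}$$

**Lemma 4.4 (A typical tangent fits the whole cell).** *Let $R$ have $O(1/\zeta)$ facets and measure at least $2e^{-L}$. Let $g$ be a maximum of $O(1/\zeta)$ affine pieces, and let $0<\theta\le1/2$. For all $x\in R$ outside a set of $\gamma_R$-measure at most $\theta$, every piece $a$ with $a(x)=g(x)$ satisfies*
$$\int_R|a|\le L^{14}\theta^{-2}\int_R|g| .$$

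*Proof.* Let $h=2\,\mathbb E_R|g|/\theta$. If $h=0$, any piece active at an interior point vanishes identically. Otherwise, $R'=R\cap\{g\le h\}$ is admissible and $\gamma_R(R')\ge3/4$.

Put $t=\theta/(2L^{13})$. By Markov's inequality and Theorem 1.4, all but a $\theta$ fraction of $R$ satisfies both $|g(x)|\le h$ and $x\in R'[t]$. Let $a$ be active at such a point. Then $h-a$ is nonnegative on $R'$ and is at most $2h$ at $x$. By (2.1), $\mathbb E_{R'}|a|\le3h/t$. Hence $\gamma_R(|a|\le6h/t)\ge3/8$, and Fact 3.1(3) gives $\mathbb E_R|a|=O(h/t)$. ∎

Let $\mathrm{cost}_i(S)=\int_{R_i}(F-F_S)$. Apply Lemma 4.4 to $F_S-\ell_i$ with $\theta=1/2$. For each cell, this gives a piece $a^{(i)}$ of $F_S$, possibly the zero piece, such that
$$\int_{R_i}|a^{(i)}-\ell_i|\le4L^{14}(\mathrm{cost}_i(S)+u_i).\tag{4.2}$$

### 4.2 A Random Walk on Sets of Facets

Put $a_0=0$. For $j\in S$, let $V_j=\{x\in\Omega:F_S=a_j\}$ and
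$$\mathrm{pen}(j)=\min_{j'\in(S\setminus\{j\})\cup\{0\}}\int_{V_j}\big(a_j-\max\{a_{j'},0\}\big).$$
This is the price of handing the region of $j$ to a single other facet. All integrands used below lie in $[0,1]$, so Gaussian sampling gives the required estimates in polynomial time, with negligible failure probability.

**Algorithm 3: Facet reduction.** Start with $S=\emptyset$ and repeat:

1. Estimate $\mathrm{cost}(S)$ within $\eta_1$. If the estimate exceeds $L^{75}\eta_1$, draw $x$ from the law proportional to $(F-F_S)\mathbf 1_\Omega\,d\gamma$, by rejection. Insert the facet $j$ with $a_j(x)=F(x)$, and begin the next iteration.
2. Otherwise let $r=|S|-K$. If $r\le0$, return $S$.
3. Let $M=L^{104}\eta_1$, and estimate all the integrals defining $\mathrm{pen}$ within $M/r$. Call $j$ *cheap* if its estimated penalty is at most $3M/r$, and let $j$ point to the estimated minimizer $j'$.
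4. If at least $3r$ facets are cheap, delete $r$ of them with no pointers among them, and return $S$. Otherwise, delete one uniformly random cheap facet.

*Proof of Proposition 4.1.* We first check the output. A loopless graph of out-degree at most one is 3-colorable, so the $r$ facets in Step 4 exist and are easy to find. The target of each deleted facet survives, so the deletion raises the cost by at most $r\cdot4M/r$. Any returned set therefore has at most $K$ facets and cost at most $L^{105}\eta_1$, and Lemma 4.3 applies.

It remains to bound the number of iterations. Say that facet $j$ *serves* cell $i$ if $\int_{R_i}|a_j-\ell_i|\le L^{74}u_i$. If some $j\in S$ serves $i$, then $\mathrm{cost}_i(S)\le2L^{74}u_i$. Let $e(S)$ be the number of facets of $S$ left unmatched by a maximum matching between $S$ and the cells under this relation.

*An insertion raises $e$ with probability at most $0.01$.* Apply Lemma 4.4 to $F-\ell_i$ with $\theta=L^{-30}$. Outside a set $E_i\subseteq R_i$ of relative measure at most $\theta$, the active facet of $F$ serves $i$. Pointwise,
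$$F-F_S\le|F-\ell_i|+|\ell_i-a^{(i)}| .$$
So Cauchy–Schwarz, Fact 3.1(3) and (4.2) give
$$\int_{E_i}(F-F_S)\le u_i+O(\sqrt\theta)\int_{R_i}|\ell_i-a^{(i)}|\le u_i+O(1/L)\,(\mathrm{cost}_i(S)+u_i).$$
By (4.1), the set $R_0$, the cells already served, and the sets $E_i$ together carry cost $O(L^{74})\eta_1+O(1/L)\,\mathrm{cost}(S)$. This is an $O(1/L)$ fraction of $\mathrm{cost}(S)$. If $x$ falls anywhere else, the new facet serves a previously unserved cell. The matching then grows, and $e$ is unchanged. In all cases $e$ rises by at most one.

*A random deletion lowers $e$ with probability at least $1/6$.* Fix a maximum matching. Let $S^*\subseteq S$ consist of the matched facets, together with the nonzero pieces $a^{(i)}$ of the unmatched cells. Then $|S^*|\le K$. Since $\mathrm{cost}(S)\le2L^{75}\eta_1$, (4.1) and (4.2) give $\mathrm{cost}(S^*)=O(L^{89})\eta_1$.

For $j\in S\setminus S^*$, apply Lemma 4.4 to $F_{S\setminus\{j\}}-a_j$ on $V_j$, with $\theta=1/2$. This gives
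$$\mathrm{pen}(j)\le4L^{14}\int_{V_j}(F_S-F_{S\setminus\{j\}})+2e^{-L}\le4L^{14}\int_{V_j}(F-F_{S^*})+2e^{-L},$$
where the additive term covers the case $\gamma(V_j)<2e^{-L}$. The $V_j$ are disjoint, so these penalties sum to at most $M$. There are at least $r$ of them, and fewer than $r/2$ exceed $2M/r$. Hence at least $r/2$ unmatched facets are cheap, out of fewer than $3r$ cheap facets in all. Deleting an unmatched facet lowers $e$ by one, and no deletion raises $e$.

Consider $\Psi=e(S)-|S|/20$. Its expected change is at most $0.01-0.05$ in an insertion, and at most $-1/6+1/20$ in a random deletion. Both are at most $-0.04$. Since $\Psi$ starts at $0$ and is always at least $-m/20$, the expected number of iterations is $O(m)$. Markov's inequality finishes the proof. ∎

## 5 Proper Learning of Intersections of Halfspaces

*Proof of Theorem 1.2.* First suppose we know a value $\eta>\mathrm{OPT}$. Run Algorithm 2, and then Algorithm 3 with $\eta_1\lesssim\eta$ equal to the bound in Proposition 3.9. Stop each at its polynomial time bound. If the measure hypothesis of Proposition 3.9 or 4.1 fails, then $\gamma(P)\lesssim\eta$ and the empty set has error $\lesssim\eta$. So with probability at least $0.8$, either $Q_S$ or the empty set has error $O(\eta\log^{C'}(K/\eta))$, for an absolute constant $C'$.

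Now let $\eta_0=c_0(\varepsilon/K)^2$, for a small absolute constant $c_0$. Run the procedure $O(\log(1/\delta))$ times for each power of two $\eta\in[\eta_0,1/2)$. Using fresh examples, estimate within $\varepsilon/4$ the errors of all outputs and of the empty set, and return the best.

The theorem is trivial if $\mathrm{OPT}\ge1/4$. Otherwise one value of $\eta$ satisfies
$$\max\{\mathrm{OPT},\eta_0\}<\eta\le2\max\{\mathrm{OPT},\eta_0\}.$$
For that value, the error bound above is at most $C\log^C(K/\varepsilon)\,\mathrm{OPT}+\varepsilon/2$. ∎

*Proof of Theorem 1.3.* Let $\Lambda\ge1$ be the factor in Theorem 1.2 at accuracy $\varepsilon/2$, and put $\varepsilon'=\varepsilon/(4\Lambda)$. Polynomial regression [KKMS08, KOS08, PSW26] returns a polynomial threshold function $f$ with $\mathrm{err}_D(f)\le\mathrm{OPT}+\varepsilon'$. Both finding and evaluating $f$ take time $d^{\widetilde O(\log K/\varepsilon'^2)}\,\mathrm{poly}(\log(1/\delta))$.

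The distribution of $(x,f(x))$ has optimum at most $2\,\mathrm{OPT}+\varepsilon'$, and we can answer queries to it. Theorem 1.2 returns $h\in\mathcal C_K^\cap$ with
$$\mathrm{err}_D(h)\le\mathrm{OPT}+\varepsilon'+\Lambda(2\,\mathrm{OPT}+\varepsilon')+\varepsilon/2\le3\Lambda\,\mathrm{OPT}+\varepsilon .\qquad∎$$

## Appendix A: Cores of Gaussian Polyhedra

We prove Theorem 1.4. By log-concavity, it is enough to show that one core of inverse-polynomial depth in $L$ has measure at least $e^{-\mathrm{poly}(L)}$.

The *thin subspace* of a convex set $Z$ is the span of the eigenvectors of $\mathrm{Cov}(\gamma_Z)$ with eigenvalue below $1/4$. Call it $V$. By (3.1), its dimension is at most $3.5\ln(1/\gamma(Z))$. Write $v_V$ for the projection of $v$ onto $V$. Fact 3.1(2) gives
$$|(\nabla a)_{V^\perp}|\le2\,\mathbb E_Za\quad\text{for every affine }a\text{ that is nonnegative on }Z.\tag{A.1}$$

**Step 1: passing to a slice.** Write $R=\{s_j\ge0\ \forall j\}$ with $s_j(c)=1$, and let $U$ be its thin subspace. Let $\psi(x_U)$ be the Gaussian measure, in $U^\perp$, of the slice of $R$ over $x_U$. The function $\ln\psi$ is concave. Two applications of Jensen's inequality give
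$$\ln\psi(c_U)\ge\mathbb E_R\ln\psi=\frac{\int\psi\ln\psi}{\int\psi}\ge\ln\gamma(R)\ge-L .$$
In Steps 2 and 3 we work in the slice $R'\subseteq U^\perp$ over $c_U$. There $s_j(x)=1+v_j\cdot(x-c')$ with $c'=c_{U^\perp}$. By (A.1) and (3.1), $|v_j|\le2$ and $|c'|\le\sqrt{2L}$.

**Step 2: typical points can be pushed inward.** Let $\kappa=L^{-2}$ and $\rho=\sqrt{1-\kappa^2}$, and put $Z_x=\{z:\rho x+\kappa z\in R'\}$. Call $x\in R'$ *typical* if

- $\gamma(Z_x)\ge e^{-2L}$, and
- the projection of $x$ onto the span of any at most $9L$ of the $v_j$ has length at most $10L$.

Let $E\subseteq R'$ be the set where the first condition fails. The Hermite expansion of the Ornstein–Uhlenbeck operator $T_\rho$ gives
$$\gamma(E)^2\le\langle\mathbf 1_E,T_\rho\mathbf 1_E\rangle\le e^{-2L}\gamma(E),$$
so $\gamma(E)\le e^{-2L}$. By Gaussian concentration and a union bound, the second condition fails with probability at most $e^{9L^2-40L^2}$. The typical points therefore have measure at least $e^{-L}/2$.

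Fix a typical $x$, and let $J=\{j:s_j(x)\le\kappa^2\}$. We claim that every convex combination $v=\sum_{j\in J}\lambda_jv_j$ has $|v|\ge\kappa$. Suppose not. For $z\in Z_x$ and $j\in J$,
$$0\le s_j(\rho x+\kappa z)=\rho s_j(x)+(1-\rho)s_j(0)+\kappa\,v_j\cdot z\le\kappa\,(v_j\cdot z+4\kappa\sqrt L).$$
The set $Z_x$ has centroid $z_0$ with $|z_0|\le2\sqrt L$, and thin subspace $V$ with $\dim V\le7L$. By (A.1),
$$\sum_j\lambda_j|(v_j)_{V^\perp}|\le2\,(v\cdot z_0+4\kappa\sqrt L)\le12\kappa\sqrt L .$$

Apply Carathéodory's theorem to the points $\big((v_j)_V,|(v_j)_{V^\perp}|\big)\in V\times\mathbb R$, $j\in J$. It gives a convex combination $v'$ of at most $7L+2$ of these $v_j$ with $|v'|\le13\kappa\sqrt L$. By typicality, $|v'\cdot(x-c')|\le11L|v'|=O(L^{-1/2})$. But the definition of $J$ gives $v'\cdot(x-c')\le\kappa^2-1$. This contradiction proves the claim.

By separation, there is a vector $u$ with $|u|\le1$ and $v_j\cdot u\ge\kappa$ for all $j\in J$. Considering $j\in J$ and $j\notin J$ in turn, we get
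$$s_j(x+\kappa^2u/4)\ge\kappa^3/4\quad\text{for all }j.$$

**Step 3: from distance to measure.** Let $\theta=\kappa^3/(16L)$. For independent standard Gaussians $x$ and $z$, the point $x'=\sqrt{1-\theta^2}\,x+\theta z$ is standard Gaussian. Suppose that $x$ is typical and that $z=4L^3u+z'$, where $|v_j\cdot z'|\le L$ for all $j$. Then
$$s_j(x')\ge\kappa^3/4-20L\theta^2-L\theta\ge\kappa^3/8 .$$
The allowed $z'$ form a symmetric set of measure at least $1/2$. Translating a symmetric set by $w$ retains at least an $e^{-|w|^2/2}$ fraction of its measure. So, given a typical $x$, the condition on $z$ holds with probability at least $e^{-8L^6}/2$. Hence $\{s_j\ge\kappa^3/8\ \forall j\}$ has measure at least $e^{-9L^6}$ in the slice.

**Step 4: restoring the thin directions.** By (3.1), every eigenvalue of $\mathrm{Cov}(\gamma_R)$ is at least $e^{-2L-1}$. Since $\mathrm{Var}_R(s_j)\le1$, this gives $|\nabla s_j|\le e^{L+1}$.

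Let $x_U$ range over a cube of side $e^{-2L}$ centered at $c_U$. The cube has Gaussian measure $e^{-O(L^2)}$ in $U$, and moving within it changes each $s_j$ by at most $\kappa^3/16$. Thus $\gamma(R[t_0])\ge e^{-10L^6}$ for $t_0=L^{-6}/16$.

The function $t\mapsto\gamma(R[t])$ is log-concave. For $t\le t_0$, therefore,
$$\gamma_R(R[t])\ge e^{-160L^{12}t}\ge1-L^{13}t .$$
For $t>t_0$ the claimed bound is negative, so there is nothing to prove. ∎

## Appendix B: Local Flatness

We prove Lemma 3.7. After an affine change of variables, $\nu=\gamma$ and $\ell_k(x)=w_k\cdot x-b_k$ with $|w_k|=1$. Since $\gamma(P)\ge e^{-L}$, every $b_k$ is at least $-L$.

Discard the facets with $b_k>L$. This enlarges $P$ by measure at most $Ke^{-L^2/2}$, whereas every quantity we bound from below is at least $e^{-O(L)}$. The hypotheses therefore persist up to a factor of two. By Markov's inequality, it suffices to prove the lemma for the enlarged $P$ with $\alpha^3/2$ in place of $\alpha^3$.

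Let $p=\gamma(P)$, and let $A_k$ be the Gaussian surface area of $P\cap\{\ell_k=0\}$. Put $A_J=\sum_{k\in J}A_k$, $A=\sum_kA_k$ and $\Gamma=A/p$. The function $p(t)=\gamma\{\ell_k\le t_k\ \forall k\}$ is log-concave, and its partial derivatives at $0$ are the $A_k$. Hence
$$p(t)\le p\exp\Big(\sum_kt_kA_k/p\Big).\tag{B.1}$$

For $h\le1/L$, consider the prisms $(P\cap\{\ell_k=0\})+(0,h]\,w_k$. On the $k$-th prism, $\ell_k$ is positive and is the largest of the $\ell_i$. So the prisms are disjoint and lie outside $P$. The $k$-th has measure at least $hA_k/5$. Taking $h=1/L$ gives $A\le5L(1-p)$.

**The facets in $J$ carry a noticeable share of the area.** Apply (B.1) with $t_k=-\omega$ off $J$ and $t_k=0$ on $J$. Here $p(t)\ge\gamma(X\cap P)\ge e^{-2L}$, so $A-A_J\le2Lp/\omega$. Together with $A\le5L(1-p)$, this gives $A-A_J\lesssim\Delta_\nu$.

Next apply (B.1) with $t_k=2L$ on $J$ and $t_k=0$ off $J$. Here
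$$p(t)\ge p+\gamma(X\setminus P)-Ke^{-L^2/2}\ge p+\omega\Delta_\nu/4 ,$$
so $A_J\gtrsim\Delta_\nu$. Consequently $A_J\gtrsim A$.

**Zooms are flat on average.** Suppose $\kappa(L+\Gamma)\le1/2$, and put $\rho=\sqrt{1-\kappa^2}$. The zoom $\nu'$ is the law of $x'=\rho u+\kappa z$ given $u$, where $u,z\sim\gamma$ are independent. Let $k(u)$ maximize $\ell_k(u)$. Then $G=-w_{k(u)}\cdot z$ is standard normal and independent of $u$.

If $x'\in P_{k(u)}$, then $\max_k\ell_k(u)\le(\kappa^2L+\kappa G)/\rho$. Conditioning on $G$ and using (B.1),
$$\Pr[x'\in P_{k(u)}]\le p\,\mathbb E\,e^{\Gamma(\kappa^2L+\kappa G)/\rho}\le p\,e^{2\kappa^2\Gamma(L+\Gamma)} .$$
Since $P\subseteq P_{k(u)}$ and $\Pr[x'\in P]=p$,
$$\mathbb E_u\,\nu'(P_{k(u)}\setminus P)\le4\kappa^2A\,(L+\Gamma).\tag{B.2}$$

**Choosing the scale.** Let $\theta=\alpha^3A_J/(400A)\gtrsim1$, and choose a power of two $\kappa$ with $\theta/2<\kappa(L+\Gamma)\le\theta$. Since $\Gamma\le5Le^L$, we have $\kappa\ge2^{-3L}$.

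With probability at least $\kappa A_J/10$, the point $u$ lies in the prism of height $\kappa/2$ over some facet $k\in J$. In that case $k(u)=k$ and $|\ell_k(\rho u)|\le\kappa$, which is the first required property. By (B.2) and Markov's inequality, $\nu'(P_{k(u)}\setminus P)>\alpha^3/2$ with probability at most $\kappa A_J/50$. Both properties therefore hold with probability at least
$$\frac{\kappa A_J}{20}\gtrsim\min\Big\{A_J,\ \frac{pA_J}{A}\Big\}\gtrsim\Delta_\nu .\qquad∎$$
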